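# A Sharp Curvature Bound for the Elimination of Local Minima of Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Homidan, Hadjisavvas and Shaalan proved that every lower semicontinuous quasiconvex function on $\mathbb R^n$ has the form $h\circ g$, where $h$ is nondecreasing and $g$ is quasiconvex with no nonglobal local minima. We determine how much curvature this theorem tolerates, among Riemannian manifolds whose exponential maps are all diffeomorphisms. It remains true in dimension two, under nonpositive curvature, and on open balls of radius $R$ and curvature at most $\kappa>0$ when $R\sqrt\kappa\le\pi/2$.

For every dimension $n\ge3$ and every $R>\pi/(2\sqrt\kappa)$, we construct such a ball, and a smooth quasiconvex function on it, for which the theorem fails. The metric has no focal points, its squared distance functions are strongly convex, and it is arbitrarily close to the hyperbolic metric in $C^{1,\alpha}$, $\alpha<1$. The example can be made to force any prescribed finite number of nonglobal local minimum values on every quasiconvex factor $g$, and on every quasiconvex function uniformly close to the given one.

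**Keywords** Quasiconvex Function · Neat Quasiconvexity · Geodesic Convexity · Local Minima · Focal Points

**Mathematics Subject Classification (2020)** 90C26 · 26B25 · 52A55 · 53C22

## 1 Introduction

A quasiconvex function may be constant on an open set without being minimal there. Al-Homidan, Hadjisavvas and Shaalan [1, Theorem 4.1] showed that in $\mathbb R^n$ this defect can be removed. If $f$ is quasiconvex with closed sublevel sets, then $f=h\circ g$, where $h$ is nondecreasing and $g$ is *neatly quasiconvex*: it is quasiconvex and all its local minimizers are global. Their construction fills each flat part of $f$ with adjusted sublevel sets. It rests on the fact that the metric neighborhoods of a convex set are convex.

Quasiconvex optimization is also studied on Hadamard manifolds and on spheres [2,3]. On a sphere, the metric neighborhoods of a convex set need not be convex. Thus positive curvature defeats the construction of [1], and one may ask when it defeats the theorem.

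Several known results concern convexity in this setting. Convex functions on balls of radius less than $\pi/(2\sqrt\kappa)$ were studied by Kendall [4], and the approximation of convex sets by Bangert [5]. Kendall's "propeller" [6] shows that uniqueness of geodesics in $M$ does not provide a convex function on $M\times M$ vanishing exactly on the diagonal. Closest to our question are the recent examples of Lam [7] and Amar [8], which are simple manifolds admitting no smooth strictly convex function. Such manifolds necessarily have focal points [9, Lemma 2.1]. They therefore leave open whether local minima can be eliminated when every ball is convex and strongly convex functions are plentiful.

In this paper we show that these properties do not suffice, and we find the exact radius at which the theorem of [1] can fail. We work on manifolds whose exponential maps are diffeomorphisms. We first prove that the theorem survives on surfaces, under nonpositive curvature, and on open balls with $R\sqrt\kappa\le\pi/2$. Our main result, Theorem 4.1, gives counterexamples without focal points whenever $n\ge3$ and $R\sqrt\kappa>\pi/2$. No semicontinuity is required of $g$, and the flat parts persist under small uniform perturbations within the class of quasiconvex functions. As a consequence, the theorem fails for arbitrarily small $C^{1,\alpha}$ perturbations of the metric of a Euclidean ball of dimension at least three.

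## 2 Preliminaries

All metrics are smooth, and curvature means sectional curvature. We write $d$ for the distance and $B(o,R)$ for an open ball.

**Definition 2.1** A *convex domain* is a connected Riemannian manifold $M$ without boundary, not necessarily complete, such that for each $p\in M$ the map $\exp_p$ is a diffeomorphism from its domain onto $M$.

Two points of a convex domain are joined by exactly one geodesic segment $[x,y]$. It is minimizing and depends smoothly on its endpoints. We write $]x,y[$ for the open segment.

A set is *convex* if it contains the segments joining its points, and $\operatorname{conv}Q$ is the smallest convex set containing $Q$. Closures of convex sets are convex, and nonempty open convex sets are convex domains. By the Cartan–Hadamard theorem, every complete simply connected manifold without conjugate points is a convex domain.

A function $f:M\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if its sublevel sets are convex. We set $S_f(x)=\{y:f(y)\le f(x)\}$, and abbreviate lower semicontinuous to l.s.c.

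**Definition 2.2** A *neat decomposition* of $f$ is a representation $f=h\circ g$, where $g:M\to\mathbb R$ is neatly quasiconvex and $h:\operatorname{Im}g\to\mathbb R\cup\{+\infty\}$ is nondecreasing.

A manifold has *no focal points* if $\langle J',J\rangle(t)>0$ for $t>0$, for every nonzero normal Jacobi field with $J(0)=0$.

We use three facts from [10].

- **(F1)** A convex domain of curvature at most $\kappa$ is a CAT($\kappa$) space, provided, if $\kappa>0$, that all its distances are less than $\pi/\sqrt\kappa$ (II.1A.6 and Alexandrov's patchwork, II.4.9).
- **(F2)** In a CAT(0) space, the distance to a nonempty convex set is convex along geodesics (II.2.2 and II.2.5).
- **(F3)** The Euclidean cone over a CAT(1) space is CAT(0) (II.3.14).

The following lemma will allow us to treat functions with no semicontinuity.

**Lemma 2.1** *Let $\Omega$ be an open subset of a convex domain $M$, and let $x\in\Omega$. Then $x\in\operatorname{int}\operatorname{conv}Q$ for some finite set $Q\subseteq\Omega$.*

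*Proof* Take a simplex in $T_xM$, with vertices $v_0,\dots,v_n$, having $0$ in its interior. For small $\rho>0$, the points $q_j=\exp_x(\rho v_j)$ lie in $\Omega$. Given $t\in[0,1]^n$, put $y_0=q_0$, and let $y_j$ be the point at fraction $t_j$ of $[y_{j-1},q_j]$. Set $\Psi_\rho(t)=\rho^{-1}\exp_x^{-1}(y_n)$.

In rescaled normal coordinates, the rescaled metric converges smoothly on compact sets to the Euclidean metric as $\rho\to0$. Hence $\Psi_\rho$ converges uniformly to the corresponding Euclidean map, which takes the open cube homeomorphically onto the open simplex. By Brouwer degree, the image of $\Psi_\rho$ contains a neighborhood of $0$ for small $\rho$. □

## 3 Existence of Neat Decompositions

A *gap* in $M$ is a pair of nonempty closed convex sets $A\subsetneq B$ with no closed convex set strictly between them.

We replace the adjusted sublevel sets of [1] by a maximal chain, which we represent numerically in the manner of Rader [11]. Maximal extensions and Rader's theorem are used for a related purpose, in linear spaces, by De Pascale and Pegon [12].

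**Proposition 3.1** *For a convex domain $M$, the following are equivalent:*

*(a) $M$ has no gap.*

*(b) Every quasiconvex $f:M\to\mathbb R\cup\{+\infty\}$ with all $S_f(x)$ closed has a neat decomposition in which $g$ is l.s.c. and $\arg\min g=\arg\min f$.*

*Proof* (a)⇒(b): Let $\mathcal F$ be the family of closed convex sets containing at least one set $S_f(x)$. Choose a maximal chain $\mathcal C\subseteq\mathcal F$ containing all the sets $S_f(x)$. Let $C(x)$ be the intersection of the members of $\mathcal C$ that contain $x$.

If $x$ minimizes $f$, then $C(x)=S_f(x)$. If $f(y)<f(x)$, then
$$C(y)\subseteq S_f(y)\subsetneq C(x).\tag{1}$$
In both cases $C(x)\in\mathcal F$. Since $C(x)$ is comparable with all members of $\mathcal C$, it belongs to $\mathcal C$.

Fix a countable base $(V_j)_{j\ge1}$ of $M$, and define
$$\nu(C)=\sum_{j:\,V_j\cap C\ne\emptyset}2^{-j},\qquad g(x)=\nu(C(x)).$$
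The function $\nu$ is strictly increasing on closed sets. By (1), $f(y)<f(x)$ implies $g(y)<g(x)$, so $f=h\circ g$ with $h$ nondecreasing. Since $g$ is constant on $\arg\min f$, the two functions have the same minimizers.

The set $\{g\le t\}$ is the union of the members $C\in\mathcal C$ with $\nu(C)\le t$, so it is convex. If it is nonempty, its closure $D$ belongs to $\mathcal C$ by maximality. Any finitely many $V_j$ meeting $D$ all meet a single member of this union. Hence $\nu(D)\le t$ and $D=\{g\le t\}$. Thus $g$ is quasiconvex and l.s.c.

Finally, suppose that $x$ is not a minimizer, and let $D$ be the closure of the union of the members not containing $x$. Then $\emptyset\ne D\subseteq C(x)$. A closed convex set strictly between $D$ and $C(x)$ could be added to $\mathcal C$, so (a) gives $D=C(x)$. Hence $x$ is a limit of points $y$ with $g(y)<g(x)$, and it is not a local minimizer.

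(b)⇒(a): Given nonempty closed convex sets $A\subsetneq B$, let $f$ equal $0$ on $A$, $1$ on $B\setminus A$, and $2$ elsewhere. Take $g$ as in (b), and $x\in B\setminus A$. Since $x$ is not a local minimizer of $g$, there is $y\notin A$ with $g(y)<g(x)$. Then $S_g(y)$ lies strictly between $A$ and $B$. □

**Theorem 3.1** *Let $M$ be a convex domain satisfying one of the following conditions:*

*(i) its curvature is nonpositive;*

*(ii) its curvature is at most $\kappa>0$, and $M=B(o,R)$ for some $o\in M$ and some $R\le\pi/(2\sqrt\kappa)$;*

*(iii) its dimension is two.*

*Then statement (b) of Proposition 3.1 holds on $M$.*

*Proof* Let $A\subsetneq B$ be nonempty closed convex sets, and take $b\in B\setminus A$. Suppose that $q\ge0$ is continuous and quasiconvex, with zero set $A$. Then $B\cap\{q\le q(b)/2\}$ lies strictly between $A$ and $B$, by the intermediate value theorem on a segment from $A$ to $b$. We find such a function in the first two cases.

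Case (1) Under (i), take $q=d(\cdot,A)$ and apply (F1) and (F2).

Case (2) Under (ii), rescale so that $\kappa=1$. As is customary on such balls (see [4]), we use the cosine of the distance to the center as a weight. Set
$$s(x)=\sin\min\{d(x,A),\pi/2\},\qquad c(x)=\cos d(o,x)>0,\qquad q=s/c.$$
By (F1) and (F3), the Euclidean cone over $M$ is CAT(0). The cone over $A$ is convex in it, and its distance from the point of height $t$ over $x$ is $t\,s(x)$.

Let $w\in[x,y]$ with $x\ne y$. The cone over $[x,y]$ is a planar sector, in which $w=\lambda_1x+\lambda_2y$ with
$$\lambda_1=\frac{\sin d(w,y)}{\sin d(x,y)},\qquad \lambda_2=\frac{\sin d(x,w)}{\sin d(x,y)}.$$
By (F2), $s(w)\le\lambda_1s(x)+\lambda_2s(y)$. The triangle $oxy$ has perimeter less than $2\pi$, so the CAT(1) inequality gives $c(w)\ge\lambda_1c(x)+\lambda_2c(y)$. Therefore $q(w)\le\max\{q(x),q(y)\}$.

Case (3) Under (iii), choose $a\in A$, an interior point if $A$ has one. Choose $p\in\,]a,b[\,\setminus A$. For $x\ne p$, let $\theta(x)$ be the unit initial vector of $[p,x]$. We claim that $\theta(A)$ lies in a closed half-circle having $\theta(a)$ in its interior.

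If $C$ is convex and $p\notin C$, then $\theta(C)$ is connected and has no antipodal pair, so it lies in a closed half-circle. Since $\theta$ is an open map, this proves the claim when $a\in\operatorname{int}A$.

Otherwise $A$ lies in a maximal geodesic $\Gamma$, since three points not on a geodesic span a set with interior. If $p\in\Gamma$, then $\theta(A)$ is a single point. If $p\notin\Gamma$, then $\theta$ is continuous and injective on the convex set $\Gamma$, so $\theta(\Gamma)$ is an open arc in a closed half-circle. The claim follows.

Let $H$ consist of $p$ and all points whose direction lies in this half-circle. It is closed, and its boundary is a maximal geodesic. A segment that left $H$ and returned would meet this geodesic twice, and so would lie in it. Hence $H$ is convex. It contains $A\cup\{p\}$, but not $b$, because $\theta(b)=-\theta(a)$. Thus $A\subsetneq B\cap H\subsetneq B$. □

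## 4 Local Minima That Cannot Be Eliminated

We begin with a configuration that forces a flat part.

**Proposition 4.1** *Let $M$ be a convex domain, let $\Sigma\subseteq M$ be a convex totally geodesic submanifold without boundary, and let $A\subseteq M$ be an open set meeting $\Sigma$. Suppose that a nonempty finite set $P\subseteq\Sigma$ lies in the interior, relative to $\Sigma$, of $\operatorname{conv}(P\cup(A\cap\Sigma))$. If $g:M\to\mathbb R$ is quasiconvex and*
$$t:=\max_Pg>g(a)\quad\text{for all }a\in A,$$
*then $g=t$ on a nonempty open subset of $M$.*

*Proof* Choose $x\in P$ with $g(x)=t$. By quasiconvexity, $g\le t$ near $x$ in $\Sigma$. Take $a\in A\cap\Sigma$, and prolong $[a,x]$ beyond $x$ to a point $y\in\Sigma$ with $g(y)\le t$.

The union $O_1$ of the segments $]y,a'[$, for $a'\in A\setminus\{y\}$, is open in $M$ and contains $x$. We have $g\le t$ on $O_1$.

The set $O_2$ of points $w$ such that $x\in\,]a',w[$ for some $a'\in A$ is also open, and $x$ lies in its closure. For such $w$, we have $t\le\max\{g(a'),g(w)\}$, so $g(w)\ge t$. Hence $g=t$ on $O_1\cap O_2\ne\emptyset$. □

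We can now state the main result. Let $G_0$ be the metric of curvature $-1$ on $\mathbb H^n$, and fix $o\in\mathbb H^n$.

**Theorem 4.1** *Let $n\ge3$ and $N\ge1$ be integers, and let $\kappa>0$, $R>\pi/(2\sqrt\kappa)$ and $0<\alpha<1$. There exist a complete metric $G$ on $\mathbb H^n$ and a $C^\infty$ function $f$, quasiconvex for $G$, with the following properties. Here $B$ is the open $G$-ball of center $o$ and radius $R$.*

*(i) $G=G_0$ outside a compact subset of $B$, and $G-G_0$ is as small as we please in $C^{1,\alpha}$.*

*(ii) $G$ has curvature at most $\kappa$ and no focal points, and $\operatorname{Hess}_Gd_G(p,\cdot)^2\ge G$ for every $p$. In particular, $B$ is a convex domain.*

*(iii) Let $g:B\to\mathbb R$ be quasiconvex for $G$. Suppose that on $B$ either $f=h\circ g$ with $h$ nondecreasing, or $|g-f|<1/2$. Then there are numbers $\inf_Bg<t_1<\dots<t_N$ such that each set $\{g=t_i\}$ has nonempty interior.*

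*In particular, $f$ has no neat decomposition, either on $B$ or on $(\mathbb H^n,G)$.*

We add positive curvature in thin layers, and only in directions close to a family of spirals. A geodesic can follow these directions only briefly, which prevents focal points. The convex hull operation can change geodesics at every step, and so it feels the added curvature throughout.

The idea of allowing positive curvature that geodesics encounter only briefly goes back to Gulliver [13]. Amar [8] uses the contrast between a pointwise obstruction on a closed hypersurface and an integrated condition along geodesics. Closed hypersurfaces of that kind are excluded by (ii), and we use caps with boundary instead.

*Proof* We proceed in six steps.

**Step (1): We construct the metric.** Use the hyperboloid model
$$\mathbb H^n=\{x_0^2-x_1^2-\dots-x_n^2=1,\ x_0>0\},\qquad o=(1,0,\dots,0).$$
Let $\nabla$ be the connection of $G_0$, and let $r$ be the hyperbolic distance from $o$. Then $x_0=\cosh r$ and $\nabla^2x_j=x_jG_0$ for all $j$. Put $z=x_3$, so that $|dz|_{G_0}^2=1+z^2$.

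Write $\mu=\sqrt\kappa$, and choose $r_0,r_1$ with $\pi/2<\mu r_0<\mu r_1<\min\{\mu R,\pi\}$. Set
$$c=-\cos\mu r_0,\qquad u=\cos\mu r+c,\qquad \beta=\frac{\kappa c}{4(1+\kappa)},\qquad \ell_0=\frac1{3(1+\kappa)}.$$
The function $u$ is smooth. It takes values in $[0,2]$ for $r\le r_0$, and is negative for $r_0<r\le r_1$. Choose $\delta>0$, and then $\Lambda>0$, such that
$$(2\kappa+\mu)\delta^2\le\frac{\kappa c}4,\qquad \frac8\delta\sqrt{\frac{1+\kappa}\Lambda}\le\frac{\ell_0}2.\tag{2}$$

Take a smooth function $0\le\chi\le1$, supported in $\{r<r_1\}$ and equal to $1$ near $\{r\le r_0\}$. Define
$$\omega=\delta\,dx_0+x_1dx_2-x_2dx_1,\qquad T=\chi\big((1+\kappa)G_0-\Lambda\,\omega\otimes\omega\big).$$
From $\nabla^2x_j=x_jG_0$ we get
$$(\nabla_v\omega)(v)=\delta x_0G_0(v,v).\tag{3}$$
Let $\tau>1$ be the maximum of the operator norm of $T$ with respect to $G_0$, and put $\eta=1/(16\tau)$.

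There are $L\ge6$ and a smooth function $\phi$, supported in $[\beta/4,L]$, such that
$$-\eta\le\phi''\le1-\beta/4,\qquad \phi'(s)\ge s-\beta\quad(0\le s\le2).$$
Indeed, take $\phi_0$ vanishing for $s\le\beta/4$, whose second derivative has values in $[0,1-\beta/4]$, equals $1-\beta/4$ on $[\beta/2,2]$, and vanishes for $s\ge3$. Multiply it by $\psi(s/L)$, where $\psi$ is smooth, equals $1$ on $]-\infty,1/2]$, and vanishes on $[1,\infty[$. On $[L/2,L]$ the product has second derivative $O(1/L)$, so a large $L$ suffices.

For $\varepsilon>0$ and $1\le i\le N$, put
$$\varepsilon_i=\Big(\frac\beta{8L}\Big)^{N-i}\varepsilon,\qquad I_i=[\beta\varepsilon_i/4,\,L\varepsilon_i],\qquad \Phi(s)=\sum_{i=1}^N\varepsilon_i^2\phi(s/\varepsilon_i).$$
From now on $\varepsilon$ is sufficiently small, and implied constants depend only on the preceding choices. The intervals $I_1,\dots,I_N$ are disjoint and in increasing order. Hence $\Phi=O(\varepsilon^2)$, $\Phi'=O(\varepsilon)$, and
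$$-\eta\le\Phi''\le1-\beta/4,\qquad \Phi'(s)\ge s-\beta\varepsilon_i\quad(0\le s\le2\varepsilon_i).\tag{4}$$
For the last inequality, only the $i$th summand contributes when $s\ge\beta\varepsilon_i/4$. For smaller $s$, use $\Phi'(s)\ge-s$.

We define
$$G=G_0+\Delta,\qquad \Delta=-2\Phi(z)T.$$
The tensor $\Delta$ is supported in $\{r\le r_1\}$, is $O(\varepsilon)$ in $C^1$, and is bounded in $C^2$. By interpolation it tends to zero in $C^{1,\alpha}$. For small $\varepsilon$, $G$ is a complete metric and $\{r\le r_1\}\subseteq B$. This proves (i).

**Step (2): We estimate the curvature.** Let $v,w$ be $G$-orthonormal. Since $\Delta$ is $O(\varepsilon)$ in $C^1$ and bounded in $C^2$, the curvature of $G$ is
$$K(v,w)=-1-\tfrac12\big[(\nabla^2_{w,w}\Delta)(v,v)+(\nabla^2_{v,v}\Delta)(w,w)-2(\nabla^2_{v,w}\Delta)(v,w)\big]+O(\varepsilon).$$
We also have $\nabla^2\Delta=-2\Phi''(z)\,dz\otimes dz\otimes T+O(\varepsilon)$. Thus
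$$K(v,w)=-1+\Phi''(z)T(\xi,\xi)+O(\varepsilon),\qquad \xi=dz(w)v-dz(v)w.\tag{5}$$
Where $\Phi''(z)\ne0$, we have $|\xi|_{G_0}\le1+O(\varepsilon)$.

If $\Phi''(z)\le0$, then $K\le-1+\eta\tau+O(\varepsilon)<-1/2$. If $\Phi''(z)>0$, then
$$K\le-1+(1-\beta/4)(1+\kappa)+O(\varepsilon)<\kappa.$$
So the curvature is everywhere at most $\kappa$.

Call a unit vector $v$ *exceptional* if $K(v,w)>-1/2$ for some unit $w\perp v$. By (5), its base point then satisfies $r\le r_1$ and $0\le z\le L\varepsilon$, and $T(\xi,\xi)>1/3$. If in addition $|dz(v)|<\eta$, then
$$|T(\xi,\xi)-dz(w)^2T(v,v)|\le4\tau\eta=\tfrac14,$$
so $T(v,v)>0$. Consequently, every exceptional vector satisfies
$$|dz(v)|\ge\eta\qquad\text{or}\qquad|\omega(v)|\le2\sqrt{(1+\kappa)/\Lambda}.\tag{6}$$

**Step (3): We show that there are no focal points.** Let $\gamma$ be a unit speed $G$-geodesic. The connections of $G$ and $G_0$ differ by $O(\varepsilon)$, and agree outside a fixed compact set. So (3) gives
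$$\frac d{dt}\,\omega(\dot\gamma)\ge\frac\delta2.\tag{7}$$
By (2), the second alternative in (6) holds for a total time at most $\ell_0/2$.

Since $\omega$ is bounded on $\{r\le r_1\}$, (7) also shows that all visits of $\gamma$ to this set occur within a time interval of bounded length. On that interval, $|(z\circ\gamma)''|\le C$. Both bounds are independent of $\gamma$ and $\varepsilon$.

Divide the interval into a bounded number of pieces of length at most $\eta/(2C)$. If $|dz(\dot\gamma)|\ge\eta$ somewhere on a piece, then $|dz(\dot\gamma)|\ge\eta/2$ on all of it. During that piece, $\gamma$ spends time at most $2L\varepsilon/\eta$ in $\{0\le z\le L\varepsilon\}$. Altogether, $\dot\gamma$ is exceptional for a total time at most $\ell_0/2+O(\varepsilon)\le\ell_0$.

Let $J$ be a nonzero normal Jacobi field along $\gamma$ with $J(0)=0$. For $\ell>0$, put $\mathcal E=\int_0^\ell(|J'|^2+\frac12|J|^2)\,dt>0$. Then
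$$\max_{[0,\ell]}|J|^2\le2\int_0^\ell|J||J'|\,dt\le\sqrt2\,\mathcal E.$$
Therefore
$$\langle J',J\rangle(\ell)=\int_0^\ell\big(|J'|^2-K|J|^2\big)dt\ \ge\ \mathcal E-\big(\kappa+\tfrac12\big)\ell_0\sqrt2\,\mathcal E\ \ge\ \frac{\mathcal E}2\ \ge\ \frac{|J(\ell)|^2}{2\ell}.$$
Thus $G$ has no focal or conjugate points, and $(\mathbb H^n,G)$ is a convex domain.

For $\rho=d_G(p,\cdot)$, the same inequality says that $\operatorname{Hess}_G\rho\ge G/(2\rho)$ on $\ker d\rho$. Hence $\operatorname{Hess}_G\rho^2\ge G$, and (ii) is proved. In the remaining steps, convexity refers to $G$.

**Step (4): We construct $f$.** Let $s>0$ lie outside $I_1\cup\dots\cup I_N$. Near $\{z=s\}$ we have $G=G_0$, so $\operatorname{Hess}_Gz=zG>0$ there. Hence $z$ cannot have an interior local maximum of value $s$ along a nonconstant geodesic.

The set $H=\{z<s\}$ is connected. The pairs $(x,y)\in H\times H$ with $[x,y]\subseteq H$ form a nonempty open set. By the preceding observation, this set is also closed in $H\times H$. So $H$ is convex. Intersecting over slightly larger values of $s$, we see that $\{z\le s\}$ is convex too.

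Choose a smooth nondecreasing function $\vartheta$, equal to $0$ near $]-\infty,0]$ and to $i$ near $I_i$. Set $f=\vartheta(z)$. Each nonempty proper sublevel set of $f$ is one of the sets $\{z\le s\}$ just considered, so $f$ is quasiconvex.

**Step (5): We find caps that are nonconvex at every point.** Let
$$\Sigma=B\cap\{x_4=\dots=x_n=0\},$$
with $\Sigma=B$ if $n=3$. Changing the signs of $x_4,\dots,x_n$ is an isometry of $G$. Thus $\Sigma$ is totally geodesic and convex, and it is a three-dimensional convex domain.

Fix $i$, and put $W=z-\varepsilon_iu$. We claim that every $x\in\Sigma$ with $r(x)\le r_0$ and $W(x)=0$ is an interior point of a segment whose endpoints lie in
$$\Omega_i=\{y\in\Sigma:\ r(y)<r_1,\ W(y)<0\}.$$

Since $\dim\Sigma=3$, there is a $G_0$-unit vector $V\in T_x\Sigma$ with $dW(V)=\omega(V)=0$. Then $dz(V)=O(\varepsilon)$ and $T(V,V)=1+\kappa$. It suffices to show that $\operatorname{Hess}_GW(V,V)<0$.

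Let $Z$ be the $G$-gradient of $z$. The formula for the difference of two Levi-Civita connections gives
$$\operatorname{Hess}_Gz(V,V)=z-(\nabla_V\Delta)(V,Z)+\tfrac12(\nabla_Z\Delta)(V,V).$$
Now $\nabla\Delta=-2\Phi'(z)\,dz\otimes T+O(\varepsilon^2)$, and $dz(Z)=1+O(\varepsilon^2)$ at $x$. Using (4) and $z=\varepsilon_iu$, we obtain
$$\operatorname{Hess}_Gz(V,V)=z-(1+\kappa)\Phi'(z)+O(\varepsilon^2)\le\varepsilon_i\Big(-\kappa u+\frac{\kappa c}4\Big)+O(\varepsilon^2).\tag{8}$$

To estimate the Hessian of $u$, first consider the limiting situation $z=dz(V)=\omega(V)=0$, $r\le r_0$. In polar coordinates $(r,\varphi)$ on the hyperbolic plane $\{x_3=\dots=x_n=0\}$,
$$\omega=\sinh r\,(\delta\,dr+\sinh r\,d\varphi).$$
So for $r>0$ the nonradial component of $V$ has length $\sigma\le\delta$, and
$$\nabla^2u(V,V)+\kappa u=\kappa c+(\kappa\cos\mu r-\mu\sin\mu r\coth r)\,\sigma^2\ge\kappa c-(2\kappa+\mu)\delta^2\ge\frac{3\kappa c}4.$$
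Here we used $\coth r\le1+1/r$ and (2). At $r=0$ the left side equals $\kappa c$.

Our pairs $(x,V)$ satisfy $\omega(V)=0$, $z=O(\varepsilon)$ and $dz(V)=O(\varepsilon)$. By compactness and the $C^1$ convergence of $G$, for small $\varepsilon$ they all satisfy
$$\operatorname{Hess}_Gu(V,V)\ge-\kappa u+\kappa c/2.$$
Together with (8), this gives
$$\operatorname{Hess}_GW(V,V)\le-\varepsilon_i\kappa c/4+O(\varepsilon^2)<0,$$
since $\varepsilon_i/\varepsilon$ is fixed. The claim is proved.

**Step (6): We obtain the flat parts.** Put
$$A=B\cap\{z<0\},\qquad E_i=\{x\in\Sigma:\ r\le r_0,\ 0\le z\le\varepsilon_iu\}.$$
The set $E_i$ is compact. Since $u<0$ for $r_0<r<r_1$, we have $\Omega_i\subseteq E_i\cup A$.

Each $x\in E_i$ lies in the interior, relative to $\Sigma$, of the convex hull of a finite subset of $\Omega_i$. If $W(x)<0$, this is Lemma 2.1 applied in $\Sigma$. If $W(x)=0$, apply that lemma to the two endpoints given by Step (5). The segments from one endpoint to a neighborhood of the other cover a neighborhood of $x$. By compactness, a single finite set $Q_i\subseteq\Omega_i$ works for all $x\in E_i$.

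Let $o_i\in\Sigma$ be the point with $x_1=x_2=0$ and $z=\varepsilon_i$. For small $\varepsilon$ we have $u(o_i)>1$, so $o_i\in E_i$. Set $P_i=(Q_i\cap E_i)\cup\{o_i\}$. Since $P_i\subseteq E_i$ and $Q_i\subseteq P_i\cup(A\cap\Sigma)$, the set $P_i$ satisfies the geometric hypothesis of Proposition 4.1, with $M=B$. Moreover,
$$f=0\ \text{on }A,\qquad f\le i\ \text{on }P_i,\qquad f(o_i)=i.$$

Under either assumption in (iii), $f(y)\ge f(x)+1$ implies $g(y)>g(x)$. Hence the numbers $t_i=\max_{P_i}g$ satisfy $g(a)<t_1<\dots<t_N$ for all $a\in A$. By Proposition 4.1, each set $\{g=t_i\}$ has nonempty interior. Its interior points are nonglobal local minimizers of $g$. Restricting to $B$ gives the same conclusion for a quasiconvex factor defined on all of $\mathbb H^n$. □

Theorems 3.1 and 4.1 together give the exact threshold.

**Corollary 4.1** *Let $n\ge3$ and $\kappa,R>0$. The following are equivalent:*

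*(a) Every l.s.c. quasiconvex function has a neat decomposition, on every $n$-dimensional convex domain $M=B(o,R)$ of curvature at most $\kappa$.*

*(b) The same holds for $C^\infty$ quasiconvex functions, on those of these domains that have no focal points.*

*(c) $R\sqrt\kappa\le\pi/2$.*

The failure also occurs arbitrarily near the Euclidean setting of [1].

**Corollary 4.2** *Let $n\ge3$, $R>\pi/2$ and $0<\alpha<1$. The Euclidean metric on $\{x\in\mathbb R^n:\|x\|<R\}$ is a $C^{1,\alpha}$ limit of metrics of curvature at most $1$ with the following property. For each of them, the ball is a convex domain without focal points, and it carries a $C^\infty$ quasiconvex function with no neat decomposition.*

*Proof* Fix $R'\in\,]\pi/2,R[$. Apply Theorem 4.1 with a large $\kappa$ and radius $R'/\sqrt\kappa$. For small $\varepsilon$, the set $D=\{r<R/\sqrt\kappa\}$ contains $B$, and it is convex because $\operatorname{Hess}_Gx_0>0$. Thus $(D,\kappa G)$ has the required property and curvature at most $1$.

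Identify $D$ with the Euclidean ball by hyperbolic normal coordinates multiplied by $\sqrt\kappa$. Then $\kappa G_0$ converges smoothly to the Euclidean metric as $\kappa\to\infty$. For fixed $\kappa$, $\kappa G\to\kappa G_0$ in $C^{1,\alpha}$ as $\varepsilon\to0$. □

The $C^{1,\alpha}$ topology cannot be replaced by the $C^2$ topology, either here or in Theorem 4.1. A $C^2$-small perturbation of a Euclidean ball that is still a convex domain satisfies condition (ii) of Theorem 3.1. A $C^2$-small perturbation of $G_0$ satisfies condition (i).

The obstruction does not depend on $f$ having many minimizers, as the next example shows.

*Example 4.1* In Theorem 4.1, choose $a\in A$ and set $\tilde f=\max\{f,\ d_G(a,\cdot)/(4R)\}$. This function is continuous and quasiconvex, has compact sublevel sets, and has $a$ as its only minimizer. On $B$ the second term is less than $1/2$, so $f(y)\ge f(x)+1$ implies $\tilde f(y)>\tilde f(x)$. Step (6) therefore applies to every quasiconvex $g$ with $\tilde f=h\circ g$ and $h$ nondecreasing. Each such $g$ has at least $N$ distinct nonglobal local minimum values.

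## 5 Conclusions

On convex domains, the elimination of local minima proved in [1] remains possible in dimension two and under nonpositive curvature. In dimension at least three, an upper curvature bound $\kappa>0$ guarantees it on open balls exactly up to the radius $\pi/(2\sqrt\kappa)$.

Beyond that radius, neither the absence of focal points nor the strong convexity of all squared distance functions is sufficient. By Proposition 3.1, our examples contain two nested closed convex sets with no closed convex set strictly between them. They also carry smooth quasiconvex functions whose flat parts can be removed neither by a monotone decomposition nor by a uniformly small quasiconvex perturbation.
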